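# Local Taylor Sums: A Calculus Proof of the LoRPS Convergence Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A sum of products of univariate polynomials is cheap to store and can be integrated exactly, so it matters how many products a given accuracy requires. The main theorem of the paper introducing Low-Rank Polynomials Sum (LoRPS) states that $O(\varepsilon^{-2})$ products approximate a real analytic function on $[-1,1]^d$ to within $\varepsilon$ in $L^2$. Its proof uses complexification, Legendre coefficient estimates and Stechkin's lemma. We prove the theorem in a few lines from Taylor's formula and the one-variable Weierstrass theorem. The proof needs no complex analysis, orthogonal basis or infinite series. It gives an explicit constant, works in the uniform norm, and uses only $\lceil d/2\rceil$ derivatives. Two independent short arguments control the polynomial degree and show that the constant cannot be made uniform in the dimension.

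## 1 Introduction

Separable representations are a standard tool for high-dimensional problems, because they reduce a $d$-dimensional integral to one-dimensional ones. Anonymous (n.d.), which we call the source paper, uses this property to solve integral equations with sums of separable polynomials. Its main guarantee is its Theorem 2, which we call the *rank theorem*: an analytic function needs only $O(\varepsilon^{-2})$ terms, and the exponent does not depend on $d$.

The existing proof works with global polynomials throughout, and so it has to estimate how fast a global polynomial expansion converges. The rank theorem, however, counts only products. Replacing the factors of a product by nearby polynomials leaves it a single product. We may therefore do all the counting with continuous factors, for which a local construction is immediate, and pass to polynomials in the last line.

This note makes three contributions. (1) We give an elementary proof of the full rank theorem, with a weaker hypothesis and a stronger norm (Theorem 1). This is the main result, and it depends on nothing else in the note. (2) We give a short argument that bounds rank and degree together, which also recovers Theorem 3 of the source paper (Theorem 2). (3) We show that the constant in the rank theorem must depend on more than the width of the domain of analyticity and the size of the function there (Theorem 3).

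## 2 Related Work

**Orthogonal Expansions** underlie the existing proofs. The source paper extends the function to a Bernstein polyellipse, bounds its Legendre coefficients, proves that they are summable, and applies Stechkin's lemma. The shortest earlier route we know truncates a tensor Chebyshev series and counts the terms. It rests on Bernstein (1912) and Bochner & Martin (1948); see Trefethen (2017), Shi & Townsend (2021) and Du et al. (2026). Under finite smoothness, one can instead use the spectral estimates of Canuto & Quarteroni (1982). Each of these routes first proves a rate of global polynomial approximation. Theorem 1 needs no such rate.

**Sampling and Greedy Methods** give error $O(s^{-1/2})$ with $s$ terms, once the target is represented as a mixture of bounded dictionary elements. Barron (1993) uses a Fourier representation and observes that roughly $d/2$ derivatives suffice. Liu & Hiabu (2026) obtain this rate for separable models under a mixed-derivative condition. Our proof requires neither the representation nor the selection step.

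**Local Polynomial Approximation** is classical (Birman & Solomyak, 1967). Xu (2017) and Lee & Wang (2023) use it to bound matrix and tensor ranks. Closest to our construction is Yarotsky (2017), who blends Taylor polynomials with a product partition of unity and then emulates each product by a ReLU network. The approximant in Section 4.1 is this standard one. We add only the observation that its factors can be made polynomial at no cost in rank, which is enough to prove the rank theorem.

**Conformal Re-expansion** of a Taylor series along rays belongs to the classical theory of polynomial expansions in a star (Mittag-Leffler, 1915). Barvinok (2017) uses a disk-to-strip map in this way to approximate logarithms of permanents by low-degree polynomials. Our proof of Theorem 2 is an application of that device.

## 3 Problem Formulation

Let $\Omega=[-1,1]^d$. A LoRPS with $s$ terms is a function

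$$
g(x)=\sum_{i=1}^{s}\prod_{j=1}^{d}f_{ij}(x_j),
$$

where the $f_{ij}$ are real univariate polynomials. Its degree $k$ is the largest degree of a factor. The statement to be proved is the following.

**Rank theorem** (Anonymous, n.d., Theorem 2). *Let $u$ be real analytic on an open set containing $\Omega$. As $\varepsilon\to0$, the accuracy $\|u-g\|_{L^2}\le\varepsilon$ is attained by a LoRPS $g$ with $s=O(\varepsilon^{-2})$ terms.*

The statement does not restrict $k$. The implied constant depends on $u$, and hence on $d$. In the source paper it is the squared $\ell^1$ norm of the Legendre coefficients of $u$.

As in that paper, $L^2$ refers to the uniform probability measure on $\Omega$. It therefore suffices to bound the uniform norm $\|\cdot\|_\infty$ on $\Omega$. Using Lebesgue measure would only rescale $\varepsilon$ by $2^{d/2}$.

We use standard multi-index notation and two textbook facts.

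**Taylor's formula.** Let $u$ be $C^m$ on an open set containing $\Omega$, and put

$$
T_a(x)=\sum_{|\nu|<m}\frac{\partial^\nu u(a)}{\nu!}(x-a)^\nu,
\qquad
K=\sum_{|\nu|=m}\frac{\|\partial^\nu u\|_\infty}{\nu!}.
$$

The Lagrange form of the remainder gives

$$
|u(x)-T_a(x)|\le K\max_j|x_j-a_j|^m\qquad(a,x\in\Omega).\tag{1}
$$

**Weierstrass's theorem.** Every continuous real function on $[-1,1]$ is a uniform limit of real polynomials.

## 4 Local Taylor Sums

### 4.1 Method

For an integer $N\ge1$, let $a$ range over the $(2N+1)^d$ grid points in $\Omega\cap N^{-1}\mathbb Z^d$. Define the hat functions

$$
h(t)=\max(0,\,1-N|t|),\qquad \psi_a(x)=\prod_{j=1}^d h(x_j-a_j).
$$

The $\psi_a$ are nonnegative and sum to $1$ on $\Omega$. Indeed, in one variable a point receives weights $1-\theta$ and $\theta$ from the two nodes around it, and in $d$ variables the sum factorizes. Use these weights to average the Taylor polynomials:

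$$
v(x)=\sum_a\psi_a(x)T_a(x)
=\sum_a\sum_{|\nu|<m}\frac{\partial^\nu u(a)}{\nu!}\prod_{j=1}^d\Big[h(x_j-a_j)\,(x_j-a_j)^{\nu_j}\Big].\tag{2}
$$

Each bracket is a continuous function of one variable.

### 4.2 Convergence Rates

Analytic functions are smooth, so the following result contains the rank theorem.

**Theorem 1.** *Let $m=\lceil d/2\rceil$, let $u$ be $C^m$ on an open set containing $\Omega$, and let $K$ be as in (1). For every $\varepsilon>0$ there is a LoRPS $g$ with*

$$
\|u-g\|_\infty\le\varepsilon
\qquad\text{and}\qquad
s\le 20^d\max(1,K/\varepsilon)^2 .
$$

*Proof.* Put $\lambda=\max(1,K/\varepsilon)^{1/m}$ and $N=\lfloor\lambda\rfloor+1$. If $\psi_a(x)\ne0$, then $\max_j|x_j-a_j|\le1/N$. Hence (1) gives

$$
|u(x)-v(x)|\le\sum_a\psi_a(x)\,|u(x)-T_a(x)|\le KN^{-m}<\varepsilon\qquad(x\in\Omega).
$$

Since $d/2\le m\le d$, the number of products in (2) is

$$
(2N+1)^d\binom{m-1+d}{d}\le(5\lambda)^d\,4^d\le20^d\max(1,K/\varepsilon)^2 .
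$$

By Weierstrass's theorem, each bracket in (2) is a uniform limit of univariate polynomials. Substituting these polynomials gives a sequence of LoRPS with the same number of terms. Finite sums and products preserve uniform convergence of bounded functions, so the sequence converges uniformly to $v$. Since $\|u-v\|_\infty<\varepsilon$, one of its members is within $\varepsilon$ of $u$. □

This completes the proof of the rank theorem. The remaining two results concern the degree and the constant. For $\delta>0$, let

$$
S_\delta=\{w\in\mathbb C:\ |\operatorname{Re}w|\le1+\delta,\ |\operatorname{Im}w|\le\delta\}.
$$

Let $\mathcal A_d(\delta,M)$ be the class of real functions on $\Omega$ that extend holomorphically to a neighborhood of $S_\delta^d$ and satisfy $|u|\le M$ on $S_\delta^d$.

**Theorem 2.** *Every function that is real analytic on an open set containing $\Omega$ belongs to some $\mathcal A_d(\delta,M)$. For $u\in\mathcal A_d(\delta,M)$ and every $k\ge0$, there is a real polynomial $g$ of total degree at most $k$ with*

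$$
\|u-g\|_\infty\le\frac{Mq^{k+1}}{1-q},\qquad q=\frac{\tanh(1/\delta)}{\tanh(1+1/\delta)}<1 .
$$

*In particular, a single LoRPS attains accuracy $\varepsilon$ with $k=O(\log\frac1\varepsilon)$ and $s\le\binom{k+d}{d}=O(\log^d\frac1\varepsilon)$.*

The proof is in Appendix A.1.

**Theorem 3.** *Fix $\delta>0$. Let $n$ be a power of two, $d=4n$ and $\varepsilon=1/(18\sqrt n)$. There is a function $u\in\mathcal A_d(\delta,(1+2\delta)^4)$ such that every LoRPS $g$ with $\|u-g\|_{L^2}\le\varepsilon$ has*

$$
s\ge\frac34n^2=\frac{d}{1728}\,\varepsilon^{-2}.
$$

The proof is in Appendix A.2.

#### 4.2.1 Comments and Implications

The only approximation estimate in the proof of Theorem 1 is (1). Weierstrass's theorem contributes nothing to the rate, because $s$ is fixed before it is invoked. The Legendre proof also relies on the density of polynomials, through the completeness of its basis. Table 1 compares the three arguments.

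Table 1: Steps in three proofs of the rank theorem.

| Step | Source paper | Chebyshev truncation | Theorem 1 |
|---|---|---|---|
| Complex extension | Polyellipse | Polyellipse | None |
| Infinite expansion | Tensor Legendre series | Tensor Chebyshev series | None |
| Main estimate | Contour bound on Legendre coefficients | Joukowski map and $d$-fold Cauchy formula | Taylor remainder |
| Last step | Summability and Stechkin's lemma | Tail sum and term count | Term count and Weierstrass |

The constant keeps its form under this simplification. If $u\in\mathcal A_d(\delta,M)$, Cauchy's estimates give $K\le4^d\delta^{-m}M$. Theorem 1 then yields

$$
s\le C_\delta^{\,d}\,(M/\varepsilon)^2\quad\text{for }\varepsilon\le M,\qquad C_\delta=320\max(1,\delta^{-2}).
$$

The coefficient estimates in the source paper likewise give $(M/\varepsilon)^2$ times one constant factor per coordinate. By Theorem 3, no bound $C(\delta,M)\,\varepsilon^{-2}$ holds in all dimensions.

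The proof also explains the dimension-free exponent. Running it with an arbitrary $m$ gives $s=O(\varepsilon^{-d/m})$. For smooth $u$, any positive exponent can therefore replace $2$, and the dimension moves into the constant.

Finally, the degree in Theorem 2 depends only on $\delta$, $M$ and $\varepsilon$. When these are fixed, the bound $\binom{k+d}{d}\le(d+1)^k$ shows that polynomially many terms in $d$ suffice.

## 5 Limitations

The proof of Theorem 1 gives no bound on the degree, and the rank theorem asserts none. Theorem 2 supplies one, but it uses complex analysis. Its gap $1-q$ is also exponentially small in $1/\delta$, so for small $\delta$ and fixed $d$, Chebyshev truncation converges much faster.

For a particular function whose Legendre coefficients have small $\ell^1$ norm, the intermediate estimate in the source paper can give a better constant than ours. All results here concern the existence of approximants, and none shows that training finds them.

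## 6 Conclusion

The LoRPS rank theorem follows from averaging Taylor polynomials on a grid, counting the resulting products, and replacing their factors by polynomials. This argument uses only real-variable calculus and proves the theorem in the uniform norm under finite smoothness. When a degree bound is also wanted, a Taylor series in one complex variable provides it.

## References

Anonymous. LoRPS: Solving high dimensional integral equations with low-rank polynomials sum. Manuscript under double-blind review, n.d.

Andrew R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39(3):930–945, 1993.

Alexander Barvinok. Approximating permanents and hafnians. *Discrete Analysis*, 2017. arXiv:1601.07518.

Serge N. Bernstein. Sur l'ordre de la meilleure approximation des fonctions continues par des polynômes de degré donné. *Mémoires de l'Académie Royale de Belgique*, 1912.

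M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik*, 73(115):331–355, 1967.

Salomon Bochner and William T. Martin. *Several Complex Variables*. Princeton University Press, 1948.

H. F. Bohnenblust and Einar Hille. On the absolute convergence of Dirichlet series. *Annals of Mathematics*, 32:600–622, 1931.

Claudio Canuto and Alfio Quarteroni. Approximation results for orthogonal polynomials in Sobolev spaces. *Mathematics of Computation*, 38:67–86, 1982.

Shukai Du, Thu Le, and Samuel N. Stechmann. Second scaling regime in high-dimensional function approximation and curse of dimensionality. arXiv:2611.21566, 2026.

Chanwoo Lee and Miaoyan Wang. Statistical and computational rates in high rank tensor estimation. arXiv:2304.04043, 2023.

Jinyang Liu and Munir Eberhardt Hiabu. Beyond additive decompositions: Interpretability through separability. arXiv:2605.31200, 2026.

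Gösta Mittag-Leffler. Über die analytische Darstellung eines eindeutigen Zweiges einer monogenen Funktion. *Sitzungsberichte der Bayerischen Akademie der Wissenschaften, mathematisch-physikalische Klasse*, 1915.

Erhard Schmidt. Zur Theorie der linearen und nichtlinearen Integralgleichungen. I. *Mathematische Annalen*, 63:433–476, 1907.

Tianyi Shi and Alex Townsend. On the compressibility of tensors. *SIAM Journal on Matrix Analysis and Applications*, 2021. arXiv:1812.09576.

Lloyd N. Trefethen. Multivariate polynomial approximation in the hypercube. *Proceedings of the American Mathematical Society*, 145:4837–4844, 2017.

Jiaming Xu. Rates of convergence of spectral methods for graphon estimation. arXiv:1709.03183, 2017.

Dmitry Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94:103–114, 2017.

## A Theoretical Section Proofs

### A.1 Rank and Degree Together

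*Proof of Theorem 2.* Around each point of $\Omega$, choose an open complex ball on which the power series of $u$ converges and at whose real points it equals $u$. The centers are real, so if two of these balls meet, their intersection is convex and contains a nonempty open subset of $\mathbb R^d$. The two series then agree on the intersection by the identity theorem. Thus $u$ extends holomorphically to the union of the balls. By compactness, this union contains $S_\delta^d$ for small $\delta$, which proves the first assertion.

Now let $u\in\mathcal A_d(\delta,M)$. On the unit disk define

$$
\varphi(z)=\delta\operatorname{artanh}z=\frac\delta2\log\frac{1+z}{1-z}=\delta\Big(z+\frac{z^3}{3}+\frac{z^5}{5}+\cdots\Big).
$$

Put $r=\tanh(1/\delta)$ and $R=\tanh(1+1/\delta)$, so that $\varphi(r)=1$, $\varphi(R)=1+\delta$ and $q=r/R$.

For $|z|\le R$, the nonnegative coefficients give $|\varphi(z)|\le1+\delta$. Also $|\operatorname{Im}\varphi(z)|<\pi\delta/4<\delta$, because $(1+z)/(1-z)$ has positive real part. Hence $\varphi(z)x\in S_\delta^d$ for every $x\in\Omega$. Taylor expansion in $z$ and Cauchy's one-variable estimate give

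$$
u(\varphi(z)x)=\sum_{n\ge0}p_n(x)z^n\quad(|z|<R),\qquad|p_n(x)|\le MR^{-n}.
$$

For $z$ near $0$, the left side equals $\sum_\nu\frac{\partial^\nu u(0)}{\nu!}x^\nu\varphi(z)^{|\nu|}$. Since $\varphi(0)=0$, only terms with $|\nu|\le n$ contribute to the coefficient of $z^n$. Therefore $p_n$ is a real polynomial of total degree at most $n$.

Set $z=r$ and $g=\sum_{n\le k}r^np_n$. Then

$$
\|u-g\|_\infty\le M\sum_{n>k}q^n=\frac{Mq^{k+1}}{1-q}.
$$

The polynomial $g$ has at most $\binom{k+d}{d}$ monomials, and each is a single LoRPS term. □

### A.2 Dependence of the Constant on the Dimension

The example is a multilinear form of the type used by Bohnenblust & Hille (1931). The lower bound is the argument of Schmidt (1907), which we write out.

*Proof of Theorem 3.* Let $H$ be the $n\times n$ Kronecker power of $\begin{pmatrix}1&1\\1&-1\end{pmatrix}$. Its entries are $\pm1$, and $H/\sqrt n$ is orthogonal. Split the $d=4n$ variables into four blocks $w,x,y,z$ of length $n$, and define

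$$
u=n^{-5/2}\,w^{T}H\operatorname{diag}(x)H\operatorname{diag}(y)Hz
=n^{-5/2}\sum_{i,j,l,t}H_{ij}H_{jl}H_{lt}\,w_ix_jy_lz_t .
$$

On $S_\delta^d$, every coordinate has modulus at most $b=1+2\delta$. Multiplying Euclidean and operator norms gives

$$
|u|\le n^{-5/2}(b\sqrt n)^2\,b^2\,(\sqrt n)^3=b^4 .
$$

Thus $u\in\mathcal A_d(\delta,b^4)$.

The $n^2$ functions $3w_iz_t$ are orthonormal in $L^2$, as are the $n^2$ functions $3x_jy_l$. The matrix with entries $H_{ij}H_{jl}H_{lt}/n$, with rows indexed by $(i,t)$ and columns by $(j,l)$, is orthogonal. Indeed, the inner product of rows $(i,t)$ and $(i',t')$ is $n^{-2}(HH^T)_{ii'}(H^TH)_{tt'}$. Consequently

$$
u=\sigma\sum_{\alpha=1}^{n^2}e_\alpha(w,z)f_\alpha(x,y),\qquad\sigma=\frac{n^{-3/2}}{9},
$$

where $(e_\alpha)$ and $(f_\alpha)$ are orthonormal families.

Let $g$ be a LoRPS with $s$ terms. For each $(x,y)$, it is a function of $(w,z)$ lying in one fixed subspace of dimension at most $s$. Let $P$ be the orthogonal projection onto that subspace. Bessel's inequality, applied to an orthonormal basis of the subspace, gives $\sum_\alpha\|Pe_\alpha\|^2\le s$. Therefore

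$$
\|u-g\|_{L^2}^2\ge\sigma^2\sum_\alpha\|e_\alpha-Pe_\alpha\|^2\ge\sigma^2(n^2-s).
$$

Since $\varepsilon^2=\sigma^2n^2/4$, an error of at most $\varepsilon$ forces $s\ge3n^2/4$. □
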